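\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{label={\upshape(\roman*)}}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ii}{\mathbf{i}}
\DeclareMathOperator{\supp}{supp}
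\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\begin{document}

\title[Sharp approximation exponents of random neural networks]{Sharp approximation exponents of random ReLU$^k$ neural networks in $L^p$-, uniform, and Sobolev norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how fast a shallow ReLU$^k$ network with $n$ i.i.d.\ hidden neurons and a trained linear readout approximates a function of Sobolev class $W^{r,p}$ on the unit ball of $\R^d$. For every $p\in[1,\infty]$, the worst-case expected error in $L^p$, and more generally in $W^{j,p}$ with $j<k$, is $n^{-\gamma+o(1)}$ with an explicit exponent $\gamma$.

For $p=2$, random neurons are known to reach the classical rate $n^{-r/d}$ up to logarithms and up to a saturation order. We show that this fails for every $p<2$ and, in dimension $d>2k+1$, for every $p>4d/(d-2k-1)$, and that it holds for all other $p$. For example, approximating a Lipschitz function uniformly to accuracy $\varepsilon$ takes $\varepsilon^{-d+o(1)}$ random ReLU neurons if $d\in\{2,3\}$, but $\varepsilon^{-d-(d-3)/(d+3)+o(1)}$ if $d\geq4$. In contrast, $\mathcal{O}(\varepsilon^{-d})$ trained neurons suffice in every dimension. The lower bounds hold for every bounded sampling density and place no restriction on the readout.
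\end{abstract}

\maketitle

\section{Introduction}

A \emph{random neural network} has one hidden layer whose parameters are sampled once and then frozen, so that fitting it to data is a linear problem. The model became popular under the names of extreme learning machines (see \cite{huang06}) and random features (see \cite{rahimi08}). Its basic approximation-theoretic question is how many random neurons a function of given smoothness requires, and whether this is more than a fully trained network requires.

The first answers came from Monte Carlo sampling. If the target is an integral of neurons, then an importance-weighted average of $n$ random neurons has error $\mathcal{O}(n^{-1/2})$ in $L^2$ (see \cite{ggo23}) and, under stronger assumptions, in the uniform norm (see \cite{rahimi08,gonon23}). In \cite{ns23} this average is treated as a Banach space-valued random variable, which yields the rate $n^{-1+1/\min(2,p)}$ in $L^p$-based Sobolev norms. For Lipschitz targets in high dimension, \cite{hsu21} gives upper and lower bounds in $L^2$.

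In Hilbert norms one can do better than Monte Carlo (see \cite{bach17}). For the activation $\max(t,0)^k$, Liu, Mao, and Xu \cite{lmx25} proved that random neurons approximate $W^{r,2}$-functions in $L^2$ at the rate $(n/\ln n)^{-r/d}$ if $r\leq\frac{d+1}{2}+k$. We refer to \cite{petrushev98} for an earlier deterministic construction and to \cite{bgg26,fw26,hlt26} for recent related results. Up to the logarithm, this is the rate $n^{-r/d}$ of splines. Fully trained networks attain $n^{-r/d}$ on $W^{r,p}$ in $L^p$ for all $p\in[2,\infty]$ and the same range of $r$ (see \cite{msx24}). For random networks, to our knowledge, the correct exponent was not known for any $p\neq2$. In particular, it was open whether they match trained networks in the uniform norm.

We determine the exponent for all $p\in[1,\infty]$. The first main result, Theorem~\ref{ThmUpper}, gives \emph{approximation rates} in $L^p$ and in Sobolev norms. Its proof iterates the Monte Carlo average. After each round, we cut out the part of the error that lies where many heavily weighted hyperplanes meet, write this part as a new integral of neurons, and approximate it with fresh samples. An overlap estimate for slabs shows that the new integral is smaller than the previous one.

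The second main result, Theorem~\ref{ThmLower}, gives matching \emph{lower bounds}. They reveal two obstructions that are invisible in $L^2$. For $p<2$, a narrow bump is hard to approximate, because the neurons that build it leave small errors throughout the domain. For large $p$ and $d>2k+1$, an oscillating function whose level sets form a fan of hyperplanes is hard to approximate, because the errors accumulate on the axis of the fan. As a consequence, random ReLU networks reach the exponent $r/d$ in the uniform norm only in dimension $d\leq3$.

\subsection{Outline}
Section~\ref{SecModel} defines the model and the error criterion. The approximation rates are stated in Section~\ref{SecUpper}, and the lower bounds and their consequences in Section~\ref{SecLower}. Sections~\ref{SecProofUpper} and~\ref{SecProofLower} contain the proofs.

\subsection{Notation}
Let $B$ be the open unit ball of $\R^d$ and $\Sp^{d-1}$ its boundary. We write $|E|$ for Lebesgue measure, $\cP_k$ for the polynomials of degree at most $k$, $p'$ for the conjugate exponent of $p$, and $t_+:=\max(t,0)$. A \emph{dyadic} number is one of $1,2,4,\dots$. We set $\|f\|_{W^{j,p}}:=\sum_{|\alpha|\leq j}\|\partial^\alpha f\|_{L^p(B)}$ and denote the corresponding distance by $\dist_{j,p}$. The Fourier transform is $\widehat g(\xi):=\int e^{-\ii\xi\cdot x}g(x)\,dx$, and the \emph{spectrum} of $g$ is $\supp\widehat g$.

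We write $X\lesssim Y$ for $X\leq CY$, and $X\asymp Y$ if also $Y\lesssim X$. The constant $C$ may change from line to line. Unless stated otherwise, it depends only on $d,k,j,r,p$ and the sampling density.

\section{Random ReLU$^k$ neural networks}
\label{SecModel}

We fix integers $d\geq2$ and $k\geq1$ and put $\sigma_k(t):=t_+^k$. Since $\sigma_k$ is positively homogeneous, the weight vector of a neuron can be normalized. A neuron is then described by a parameter $\theta=(w,b)\in\Sp^{d-1}\times\R$ and the affine function
\[
\ell_\theta(x):=w\cdot x-b .
\]
We write $d\theta=dw\,db$ for the product of surface measure and Lebesgue measure, and $\Theta:=\Sp^{d-1}\times[-2,2]$.

\begin{assumption}
\label{Ass}
The parameters $\theta_i=(w_i,b_i)$, $i\in\mathbb{N}$, are i.i.d.\ with a density $\varpi$ such that
\begin{enumerate}
\item\label{AssUp} $\varpi$ is bounded on $\Sp^{d-1}\times\R$, and
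\item\label{AssLow} $\inf_{\theta\in\Theta}\varpi(\theta)>0$.
\end{enumerate}
\end{assumption}

\begin{example}
Assumption~\ref{Ass} holds for the uniform distribution on $\Theta$. It also holds if the unnormalized weights and the bias are independent standard Gaussians, or jointly uniform on $\Sp^d$. In these two cases, $\varpi(w,b)$ is proportional to $(1+b^2)^{-(d+1)/2}$.
\end{example}

\begin{definition}
A \emph{random ReLU$^k$ neural network} with $n$ neurons is an element of the random vector space
\[
\cV^k_n:=\Big\{B\ni x\mapsto\sum_{i=1}^n c_i\,\sigma_k(\ell_{\theta_i}(x)):\ c_1,\dots,c_n\in\R\Big\}.
\]
For $p\in[1,\infty]$ and integers $0\leq j\leq k-1$ and $r>j$, the \emph{approximation error} is
\[
\cE_n:=\sup_{\|f\|_{W^{r,p}}\leq1}\ \E\big[\dist_{j,p}(f,\cV^k_n)\big].
\]
\end{definition}

Thus the target is fixed before the neurons are drawn. The readout $(c_i)_{i\leq n}$ may depend on both in any way.

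\section{Approximation rates}
\label{SecUpper}

From now on, we fix $p\in[1,\infty]$ and integers $0\leq j\leq k-1$ and $r>j$. We define
\begin{equation}
\label{EqExp1}
\kappa:=k-j,\qquad \beta:=\frac{d+1}{2}+\kappa,\qquad
\delta:=\max\Big\{d\Big(\frac1p-\frac12\Big),\ 0,\ 1-\frac{\beta}{d}-\frac2p\Big\},
\end{equation}
and the exponent
\begin{equation}
\label{EqExp2}
\gamma:=\frac{\beta}{d}\,\min\Big\{1,\ \frac{r-j}{\beta+\delta}\Big\}.
\end{equation}
The following result is proved in Section~\ref{SecProofUpper}.

\begin{theorem}[Approximation rates]
\label{ThmUpper}
Under Assumption~\ref{Ass}\,\ref{AssLow}, there is a constant $C>0$ such that
\[
\cE_n\leq C(\ln n)^C\,n^{-\gamma}\qquad\text{for all }n\geq3 .
\]
\end{theorem}

\begin{remark}
For $p=2$ and $j=0$ we have $\gamma=\min(r,\beta)/d$, which is the exponent of \cite{lmx25}. For every $p\in[1,\infty]$ and sufficiently large $r$ we have $\gamma=\frac12+\frac{2\kappa+1}{2d}$, which exceeds the Monte Carlo exponent $\frac12$.
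\end{remark}

\begin{remark}
The proof uses several known ideas. The integral representation of Lemma~\ref{LemRadon}\,\ref{R1} is the Radon inversion formula for ReLU$^k$ networks (see \cite{ongie20,parhi21,msx24}). Each round starts from the importance-weighted average of \cite{rahimi08,ggo23,ns23}. Applying Monte Carlo repeatedly to the residual is a technique from $L^2$-approximation (see \cite{krieg19}), and carrying only the large part of an error to the next round resembles the truncation algorithm of \cite{lv10}. The overlap estimate for slabs is C\'ordoba's $L^2$-argument \cite{cordoba77}. The new ingredient is a norm on readout densities that is contracted by the correction step (see Proposition~\ref{PropRound}).
\end{remark}

\section{Lower bounds}
\label{SecLower}

The exponent \eqref{EqExp2} cannot be improved. The results of this section are proved in Section~\ref{SecProofLower}.

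\begin{theorem}[Lower bounds]
\label{ThmLower}
Under Assumption~\ref{Ass}\,\ref{AssUp}, for every $\epsilon>0$ and all sufficiently large $n$,
\[
\cE_n\geq n^{-\gamma-\epsilon}.
\]
\end{theorem}

Put $p^*:=4d/(d-2\kappa-1)$ if $d>2\kappa+1$, and $p^*:=\infty$ otherwise.

\begin{corollary}[Sharp exponent]
\label{CorSharp}
Under Assumption~\ref{Ass}, we have $\cE_n=n^{-\gamma+o(1)}$. The exponent $\gamma$ equals the classical value $(r-j)/d$ if and only if
\[
r\leq\frac{d+1}{2}+k\qquad\text{and}\qquad 2\leq p\leq p^*.
\]
In all other cases it is strictly smaller.
\end{corollary}

\begin{corollary}[ReLU networks and Lipschitz functions]
\label{CorLip}
Let Assumption~\ref{Ass} hold with $k=r=1$, $j=0$, and $p=\infty$. Let $n(\varepsilon)$ be the least $n$ with $\cE_n\leq\varepsilon$. Then, as $\varepsilon\to0$,
\[
n(\varepsilon)=
\begin{cases}
\varepsilon^{-d+o(1)}, & d\in\{2,3\},\\
\varepsilon^{-d-\frac{d-3}{d+3}+o(1)}, & d\geq4.
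\end{cases}
\]
\end{corollary}

\subsection{Comparison with the literature and open questions}
By \cite{msx24}, $\mathcal{O}(\varepsilon^{-d})$ trained ReLU neurons suffice in the setting of Corollary~\ref{CorLip}. Hence, for $d\geq4$, training the hidden layer saves a power of $1/\varepsilon$ already on the class of Lipschitz functions, whichever bounded density is used for sampling. Theorem~\ref{ThmLower} also shows that the rate saturates at $n^{-\beta/d}$, however smooth the target is. For quasi-uniform deterministic parameters and the $L^2$-norm on the sphere, this saturation was proved in \cite{mx25}.

Our results identify the exponent, but not the factor $n^{o(1)}$. They do not cover the case $j=k$, or different integrability indices for the target and the error. If the target may be chosen after the neurons are drawn, then Theorem~\ref{ThmLower} still applies, but we do not know whether it remains sharp.

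\section{Proof of results in Section~\ref{SecUpper}}
\label{SecProofUpper}

In this section we put $s:=\beta+j=\frac{d+1}{2}+k$ and $J:=2(d+k+2)$. For $\Lambda\geq1$ and $M>0$, a \emph{$(\Lambda,M)$-atom} is a function $g\in C_c^\infty(2B)$ with
\[
|\supp g|\leq M\qquad\text{and}\qquad\|\partial^\alpha g\|_\infty\leq\Lambda^{|\alpha|}\quad\text{for }|\alpha|\leq J.
\]

\subsection{Integral representation}

For bounded measurable $a:\Theta\to\R$ and for $g\in C_c^\infty(2B)$, define
\begin{align*}
Ta(x)&:=\int_\Theta a(\theta)\,\sigma_k(\ell_\theta(x))\,d\theta, && x\in B,\\
\cA g(w,b)&:=\frac{1}{2(2\pi)^dk!}\int_\R(\ii\tau)^{k+1}|\tau|^{d-1}\,\widehat g(\tau w)\,e^{\ii\tau b}\,d\tau, && (w,b)\in(\R^d\setminus\{0\})\times\R .
\end{align*}
The function $\cA g$ is smooth and positively homogeneous of degree $-(d+k+1)$, and it is real if $g$ is real. We write $D_\Lambda g:=\sum_{|\alpha|\leq J}\Lambda^{-|\alpha|}|\partial^\alpha g|$.

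\begin{lemma}
\label{LemRadon}
Let $g\in C_c^\infty(2B)$, $\Lambda\geq1$, and $\theta\in\Sp^{d-1}\times\R$.
\begin{enumerate}
\item\label{R1} On $B$, the function $g-T\cA g$ belongs to $\cP_k$.
\item\label{R2} The derivative of $\cA g$ in the direction $\theta\in\R^{d+1}$ equals $-\partial_b\cA(\ell_\theta g)$.
\item\label{R3} We have $|\cA g(\theta)|\lesssim\Lambda^{d+k+1}\int D_\Lambda g(x)\,(1+\Lambda|\ell_\theta(x)|)^{-(d+k+1)}dx$.
\item\label{R4} If $g$ is a $(\Lambda,M)$-atom, then on $\Sp^{d-1}\times\R$ we have
\begin{gather*}
\|\cA g\|_{L^2}^2\lesssim\Lambda^{2s}M,\qquad\|\partial_b\cA g\|_{L^2}^2\lesssim\Lambda^{2s+2}M,\\
|\cA g|\lesssim\Lambda^{d+k}\min(1,\Lambda M),\qquad|\nabla\cA g|\lesssim\Lambda^{d+k+2}.
\end{gather*}
\end{enumerate}
\end{lemma}

\begin{proof}
Fourier inversion in polar coordinates gives $g(x)=\int_{\Sp^{d-1}}F_w(w\cdot x)\,dw$, where
\[
F_w(t):=\frac{1}{2(2\pi)^d}\int_\R|\tau|^{d-1}\widehat g(\tau w)e^{\ii\tau t}d\tau .
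\]
Since $F_w^{(k+1)}=k!\,\cA g(w,\cdot)$, Taylor's formula for $F_w$ at $t=-2$ with integral remainder proves \ref{R1}. Part~\ref{R2} follows by differentiating $\widehat g(\tau w)e^{\ii\tau b}=\int g(x)e^{-\ii\tau(w\cdot x-b)}dx$.

For \ref{R3}, let $\Omega$ be the Fourier transform of $\tau\mapsto(\ii\tau)^{k+1}|\tau|^{d-1}(1+\tau^2)^{-J/2}$. This function is integrable, and its distributional derivative of order $d+k+1$ is a finite measure. Hence $|\Omega(t)|\lesssim(1+|t|)^{-(d+k+1)}$. Multiplying and dividing by $(1+\tau^2/\Lambda^2)^{J/2}$ in the definition of $\cA g$, we obtain
\[
\cA g(\theta)=\frac{\Lambda^{d+k+1}}{2(2\pi)^dk!}\int\big[(1-\Lambda^{-2}\nabla^2)^{J/2}g\big](x)\,\Omega(\Lambda\ell_\theta(x))\,dx ,
\]
where $\nabla^2$ is the Laplacian. This proves \ref{R3}.

By Plancherel's theorem in $b$, the two squared norms in \ref{R4} are constant multiples of $\int|\xi|^{2s}|\widehat g|^2$ and $\int|\xi|^{2s+2}|\widehat g|^2$. The bounds on them follow from $\int(1+|\xi|/\Lambda)^{2J}|\widehat g|^2\lesssim M$. The third bound follows from \ref{R3}. The fourth follows from $|\widehat g(\xi)|+|\nabla\widehat g(\xi)|\lesssim(1+|\xi|/\Lambda)^{-J}$.
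\end{proof}

\subsection{One round of sampling}

Let $N$ be a large integer, and fix
\[
h:=N^{-1/d},\qquad\cL:=\ln N,\qquad1\leq\lambda\leq1/h,\qquad\lambda^{-d}\leq M\leq4^d .
\]
Let $\|\cdot\|_*$ be the norm on bounded measurable functions $a:\Theta\to\R$ whose closed unit ball is given by the following conditions, for all $\theta_0\in\Theta$, $x\in B$, and $\rho>0$:
\begin{align}
\int_\Theta a^2\,d\theta&\leq M,\tag{N1}\label{N1}\\
a(\theta_0)^2&\leq h^{1-d},\tag{N2}\label{N2}\\
\int_{\{|\theta-\theta_0|\leq\rho\}}a^2\,d\theta&\leq\rho+h,\tag{N3}\label{N3}\\
\int_{\{|\ell_\theta(x)|\leq\rho\}}a^2\,d\theta&\leq\lambda\rho+h.\tag{N4}\label{N4}
\end{align}
Condition \eqref{N3} limits the weight of the hyperplanes close to a given hyperplane. Condition \eqref{N4} limits the weight of those passing close to a given point.

\begin{lemma}
\label{LemStart}
Every $(\lambda,M)$-atom $f$ satisfies $\|\cA f\|_*\lesssim\lambda^s$.
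\end{lemma}

\begin{proof}
We check the four conditions, up to constants, for $a:=\lambda^{-s}\cA f$. Lemma~\ref{LemRadon}\,\ref{R4} gives \eqref{N1} and $a^2\lesssim\lambda^{d-1}$. The latter implies \eqref{N2}, and also \eqref{N3} for $\rho\leq1/\lambda$. The integral in \eqref{N4} is at most
\[
2\rho\int_{\Sp^{d-1}}\sup_{b\in\R}a(w,b)^2\,dw\lesssim\rho\,\|a\|_{L^2(\Sp^{d-1}\times\R)}\|\partial_ba\|_{L^2(\Sp^{d-1}\times\R)}\lesssim\lambda\rho .
\]
It remains to prove \eqref{N3} for $\rho>1/\lambda$. Choose $\zeta\in C_c^\infty(\R)$ with $\zeta=1$ on $[-6,6]$, and put $f_1:=\zeta(\ell_{\theta_0}/\rho)f$. This is a bounded multiple of a $(\lambda,C\rho)$-atom, so $\|\cA f_1\|_{L^2}^2\lesssim\lambda^{2s}\rho$. If $|\theta-\theta_0|\leq\rho$, then $|\ell_\theta|\geq3\rho$ on $\supp(f-f_1)$. Hence Lemma~\ref{LemRadon}\,\ref{R3} gives $|\cA(f-f_1)(\theta)|\lesssim\rho^{-d-k}$. The square of this bound integrates over $\{|\theta-\theta_0|\leq\rho\}$ to at most $C\rho^{1-2s}\leq C\lambda^{2s}\rho$.
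\end{proof}

\begin{proposition}
\label{PropRound}
Let $p\in[2,\infty]$, let $N$ be sufficiently large, and let $\|a\|_*\leq1$. Then there are random functions $a'$ on $\Theta$ and $R$ on $B$, determined by $\theta_1,\dots,\theta_N$, such that
\[
Ta-Ta'-R\in\cV^k_N+\cP_k,\qquad\E\|a'\|_*\leq\frac12,\qquad\E\|R\|_{W^{j,p}}\lesssim\cL^Ch^\beta\lambda^\delta M^{1/p}.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: The sampling error.}
For a bounded measurable map $\varphi$ from $\Theta$ to a separable Hilbert space, put
\[
\Xi(\varphi):=\int_\Theta a\,\varphi\,d\theta-\frac1N\sum_{i\leq N,\ \theta_i\in\Theta}\frac{a(\theta_i)}{\varpi(\theta_i)}\,\varphi(\theta_i).
\]
By \eqref{N2}, we always have the crude bound $\|\Xi(\varphi)\|\lesssim N\sup\|\varphi\|$.

For independent centered Hilbert space-valued random variables $X_i$ and $m\geq2$, the Rosenthal inequality (see \cite[Theorem~6.20]{lt91}) states that
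\[
\E\Big\|\sum_iX_i\Big\|^m\leq(Cm)^m\Big[\Big(\sum_i\E\|X_i\|^2\Big)^{m/2}+\sum_i\E\|X_i\|^m\Big]
\]
with an absolute constant $C$. Suppose that $u,v\geq0$ satisfy
\begin{equation}
\label{EqUV}
\frac1N\int_\Theta a^2\|\varphi\|^2d\theta\leq v\qquad\text{and}\qquad\frac1N\sup_\Theta|a|\,\|\varphi\|\leq u .
\end{equation}
Since $\varpi$ is bounded below on $\Theta$, it follows that
\begin{equation}
\label{EqRos}
\E\|\Xi(\varphi)\|^m\leq(Cm)^m\big(v^{m/2}+u^{m-2}v\big).
\end{equation}
Taking $m=\cL$, we get for every family of at most $N^C$ maps satisfying \eqref{EqUV} that
\begin{equation}
\label{EqMax}
\E\max_\varphi\|\Xi(\varphi)\|\lesssim\cL\,(\sqrt v+u).
\end{equation}

\emph{Step 2: Decomposition into scales.}
Choose $\phi\in C_c^\infty((-1,1))$ with $\int\phi=1$ and with vanishing moments of orders $1,\dots,d+k$. Put $\eta_1:=\sigma_k*\phi$, which equals $\sigma_k$ outside $[-1,1]$. For dyadic $\Lambda\geq2$, put
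\[
\eta_\Lambda(t):=\eta(t):=\eta_1(t)-2^k\eta_1(t/2).
\]
Then $\eta$ is smooth and supported in $[-2,2]$. From $(\ii\tau)^{k+1}\widehat\eta(\tau)=k!\,(\widehat\phi(\tau)-\widehat\phi(2\tau))$ we get $|\widehat\eta(\tau)|\lesssim|\tau|^d$. Telescoping gives $\sigma_k(t)=\sum_\Lambda\Lambda^{-k}\eta_\Lambda(\Lambda t)$, where $\Lambda$ runs over the dyadic numbers. Hence
\begin{equation}
\label{EqScales}
Ta-\sum_\Lambda e_\Lambda\in\cV^k_N,\qquad\text{where}\quad e_\Lambda(x):=\Xi\big(\theta\mapsto\Lambda^{-k}\eta_\Lambda(\Lambda\ell_\theta(x))\big).
\end{equation}
Since $j\leq k-1$, the crude bound shows that the terms with $\Lambda>N^{2+\beta}$ have total $W^{j,\infty}$-norm at most $CN^{-1-\beta}\lesssim h^\beta M^{1/p}$. In the rest of the proof, $\Lambda$ is one of the $\mathcal{O}(\cL)$ dyadic numbers up to $N^{2+\beta}$, and $K:=\Lambda h$.

\emph{Step 3: The region where the error is large.}
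Put $\Delta(\theta,\theta'):=\min(|\theta-\theta'|,|\theta+\theta'|)$. Using \eqref{N2} where $\Delta\leq h$, and \eqref{N3} on dyadic shells elsewhere, we obtain
\begin{equation}
\label{EqPot}
\int_\Theta\frac{a(\theta')^2}{\Delta(\theta,\theta')}\,d\theta'\lesssim\cL\qquad\text{for all }\theta\in\Theta .
\end{equation}
The slabs $H_\theta:=\{x\in2B:|\ell_\theta(x)|\leq5/\Lambda\}$ satisfy
\begin{equation}
\label{EqSlab}
|H_\theta\cap H_{\theta'}|\lesssim\Lambda^{-2}/\Delta(\theta,\theta').
\end{equation}
If $\Delta(\theta,\theta')\leq100/\Lambda$, this follows from $|H_\theta|\lesssim1/\Lambda$. Otherwise, a common point of the slabs gives $|b\pm b'|\leq2|w\pm w'|+10/\Lambda$ for both signs. The angle between the slabs is then at least a constant times $\Delta(\theta,\theta')$, and \eqref{EqSlab} follows.

Define
\[
S(x):=\Lambda\int_{\{|\ell_\theta(x)|\leq4/\Lambda\}}a^2\,d\theta\qquad\text{and}\qquad\widetilde S(x):=\Lambda\int_{\{|\ell_\theta(x)|\leq5/\Lambda\}}a^2\,d\theta .
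\]
By Fubini's theorem, \eqref{EqPot}, and \eqref{EqSlab},
\begin{equation}
\label{EqAvg}
\int_{H_\theta}\widetilde S\,dx\lesssim\cL/\Lambda\qquad\text{for all }\theta\in\Theta .
\end{equation}
Moreover, $\int_BS^2\leq\Lambda\int_\Theta a(\theta)^2\int_{H_\theta}\widetilde S\,dx\,d\theta$. Together with \eqref{N1} and \eqref{N4}, this yields
\begin{equation}
\label{EqS}
\int_B(S+S^2)\,dx\lesssim\cL M\qquad\text{and}\qquad\sup_BS\leq4\lambda+K .
\end{equation}
Now let
\[
E_\Lambda:=
\begin{cases}
B, & K^d\leq\cL^{-6},\\
\{x\in B:\ S(x)>\cL^7K^d\}, & K^d>\cL^{-6}.
\end{cases}
\]
By mollifying an indicator function, we obtain $\chi_\Lambda\in C_c^\infty(2B)$ that equals $1$ near $E_\Lambda$, is supported in the open $1/\Lambda$-neighbourhood of $E_\Lambda$, and satisfies $D_\Lambda\chi_\Lambda\lesssim1$. We claim that
\begin{equation}
\label{EqMu}
|H_\theta\cap\supp\chi_\Lambda|\lesssim\mu:=\frac{1}{\cL^6K^d\Lambda}\qquad\text{for all }\theta\in\Sp^{d-1}\times\R .
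\end{equation}
Every slab $H_\theta$ is contained in one with $\theta\in\Theta$, so we may assume $\theta\in\Theta$. If $K^d\leq\cL^{-6}$, then $|H_\theta|\lesssim1/\Lambda\leq\mu$. Otherwise $\widetilde S>\cL^7K^d$ on $\supp\chi_\Lambda$, and \eqref{EqMu} follows from \eqref{EqAvg}. Note that $\Lambda^{d+1}\mu=\cL^{-6}N$.

\emph{Step 4: Representing the large part of the error.}
For $\theta,\theta'\in\Theta$, put
\[
g_\theta:=\Lambda^{-k}\chi_\Lambda\cdot\eta_\Lambda(\Lambda\ell_\theta),\qquad A(\theta,\theta'):=\cA g_\theta(\theta'),\qquad a'_\Lambda(\theta'):=\Xi\big(A(\cdot,\theta')\big).
\]
By Lemma~\ref{LemRadon}\,\ref{R1}, $\chi_\Lambda e_\Lambda-Ta'_\Lambda\in\cP_k$ on $B$. In view of \eqref{EqScales}, the first assertion of the proposition holds with
\[
a':=\sum_{\Lambda\leq N^{2+\beta}}a'_\Lambda,\qquad R:=\sum_{\Lambda\leq N^{2+\beta}}(1-\chi_\Lambda)e_\Lambda+\sum_{\Lambda>N^{2+\beta}}e_\Lambda .
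\]
We now show that, for all $\theta,\theta'\in\Theta$, $y\in\R^{d+1}$, and $\rho>0$,
\begin{align}
|A(\theta,\theta')|+\|A(\theta,\cdot)\|_{L^2(\Theta)}^2&\lesssim\cL^{-6}N,\label{EqA1}\\
\|A(\cdot,\theta')\|_{L^2(\Theta)}^2&\lesssim\cL^{-6}N,\label{EqA2}\\
\int_{\{\theta'\in\Theta:\ |y\cdot\theta'|\leq\rho\}}A(\theta,\theta')^2\,d\theta'&\lesssim\cL^{-6}N\,\frac{\rho}{\rho+|y\cdot\theta|}.\label{EqA3}
\end{align}

The function $g_\theta$ is supported in $H_\theta\cap\supp\chi_\Lambda$. This is also true for $\Lambda=1$, where $H_\theta=2B$. By \eqref{EqMu}, both $\Lambda^kg_\theta$ and $\Lambda^{k+1}\ell_\theta g_\theta$ are bounded multiples of $(\Lambda,C\mu)$-atoms. Since $2s-2k=d+1$, Lemma~\ref{LemRadon}\,\ref{R4} gives \eqref{EqA1} and
\begin{equation}
\label{EqA4}
\|\cA g_\theta\|^2_{L^2(\Sp^{d-1}\times\R)}+\|\partial_b\cA(\ell_\theta g_\theta)\|^2_{L^2(\Sp^{d-1}\times\R)}\lesssim\Lambda^{d+1}\mu=\cL^{-6}N .
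\end{equation}

For \eqref{EqA2}, the case $\Lambda=1$ follows from $|A|\lesssim1$, so let $\Lambda\geq2$. Consider the compactly supported distribution $F(\psi):=\cA(\chi_\Lambda\psi)(\theta')$. We apply Lemma~\ref{LemRadon}\,\ref{R3}, the Cauchy--Schwarz inequality, and \eqref{EqMu} for the slabs parallel to $H_{\theta'}$. This gives $|F(\psi)|\lesssim\Lambda^{d+k+1}\mu^{1/2}\|D_\Lambda\psi\|_{L^2(\R^d)}$, and therefore, by duality,
\[
\int_{\R^d}|\widehat F(\xi)|^2(1+|\xi|/\Lambda)^{-2J}d\xi\lesssim\Lambda^{2(d+k+1)}\mu .
\]
We have $A(\theta,\theta')=\Lambda^{-k}F(\eta(\Lambda\ell_\theta))$ and $|\widehat\eta(\tau)|^2\lesssim|\tau|^{d-1}(1+|\tau|)^{-2J}$. Plancherel's theorem in $b$ and polar coordinates thus yield
\[
\int_\Theta A(\theta,\theta')^2d\theta\lesssim\Lambda^{-2k-2}\int_{\R^d}\frac{|\widehat\eta(|\xi|/\Lambda)|^2}{|\xi|^{d-1}}\,|\widehat F(\xi)|^2d\xi\lesssim\Lambda^{-2k-d-1}\Lambda^{2(d+k+1)}\mu=\cL^{-6}N .
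\]

For \eqref{EqA3}, we may assume $|y\cdot\theta|\geq\rho$ because of \eqref{EqA1}. Fix $\Psi\in C_c^\infty((\R^d\setminus\{0\})\times\R)$ with $\Psi=1$ on $\{t\theta':1\leq t\leq2,\ \theta'\in\Theta\}$, and put $W:=\Psi\,\cA g_\theta$. Let $\partial_\theta$ be the derivative in the direction $\theta$. Homogeneity, Lemma~\ref{LemRadon}\,\ref{R2}, and \eqref{EqA4} give
\[
\int_{\R^{d+1}}\big(W^2+(\partial_\theta W)^2\big)\lesssim\cL^{-6}N .
\]
On each line parallel to $\theta$, the supremum of $W^2$ is at most a constant times the integral of $W^2+(\partial_\theta W)^2$ over that line. The line meets $\{z\in\R^{d+1}:|y\cdot z|\leq2\rho\}$ in a segment of length at most $C\rho/|y\cdot\theta|$. Hence the integral of $W^2$ over this set is at most $C\cL^{-6}N\rho/|y\cdot\theta|$. By homogeneity, this integral dominates the left-hand side of \eqref{EqA3} up to a constant.

\emph{Step 5: Contraction.}
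We estimate the four parts of $\|a'_\Lambda\|_*$. By \eqref{EqRos} with $m=2$, \eqref{N1}, and \eqref{EqA1},
\[
\E\|a'_\Lambda\|^2_{L^2(\Theta)}\lesssim\cL^{-6}M .
\]
By \eqref{N2}, \eqref{EqA1}, and \eqref{EqA2}, each map $h^{(d-1)/2}A(\cdot,\theta')$ satisfies \eqref{EqUV} with $u,v\lesssim\cL^{-6}$. Also, $a'_\Lambda$ is $N^C$-Lipschitz by Lemma~\ref{LemRadon}\,\ref{R4} and the crude bound of Step~1. Applying \eqref{EqMax} on a net of polynomial size, we obtain
\[
\E\big[h^{(d-1)/2}\sup_\Theta|a'_\Lambda|\big]\lesssim\cL^{-2}.
\]

In \eqref{N3} it suffices, up to a constant factor, to take $\theta_0$ in an $h$-net and $\rho\in\{h,2h,4h,\dots\}$ with $\rho\lesssim1$. In \eqref{N4} it suffices to take $x$ in an $h^2$-net and $\rho\in\{h^2,2h^2,4h^2,\dots\}$ with $\rho\lesssim1$, because $\lambda h^2\leq h$. This leaves $N^C$ sets $Y\subseteq\Theta$. Let $\omega(Y)\geq h$ be the corresponding right-hand side of \eqref{N3} or \eqref{N4}. We claim that
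\begin{equation}
\label{EqRepro}
\frac1N\int_\Theta a(\theta)^2\,\|A(\theta,\cdot)\|^2_{L^2(Y)}\,d\theta\lesssim\cL^{-5}\omega(Y).
\end{equation}
First let $Y=\{|\theta'-\theta_0|\leq\rho\}$. For each $\theta$, choose a unit vector $y\perp\theta_0$ with $|y\cdot\theta|=\dist(\theta,\R\theta_0)\gtrsim\Delta(\theta,\theta_0)$. Then $Y\subseteq\{|y\cdot\theta'|\leq\rho\}$, so \eqref{EqRepro} follows from \eqref{EqA3} and \eqref{EqPot}. Next let $Y=\{|\ell_{\theta'}(x)|\leq\rho\}$. Then we use \eqref{EqA3} with $y=(x,-1)$, together with
\[
\int_\Theta a(\theta)^2\frac{\rho}{\rho+|\ell_\theta(x)|}\,d\theta\lesssim\cL\,(\lambda\rho+h),
\]
which follows from \eqref{N4} on $\mathcal{O}(\cL)$ dyadic shells. This proves \eqref{EqRepro}.

The $L^2(Y)$-valued maps $\theta\mapsto\omega(Y)^{-1/2}A(\theta,\cdot)$ therefore satisfy \eqref{EqUV} with
\[
v\lesssim\cL^{-5}\qquad\text{and}\qquad u^2\lesssim N^{-2}\cdot h^{1-d}\cdot\cL^{-6}N\cdot h^{-1}=\cL^{-6}.
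\]
Applying \eqref{EqMax} and combining the four parts gives $\E\|a'_\Lambda\|_*\lesssim\cL^{-3/2}$. After summing over the scales, $\E\|a'\|_*\lesssim\cL^{-1/2}$, which is at most $\frac12$ for large $N$.

\emph{Step 6: The remainder.}
It suffices to bound each $(1-\chi_\Lambda)e_\Lambda$. This function vanishes on $B$ if $K^d\leq\cL^{-6}$, so assume $K^d>\cL^{-6}$. Its derivatives of order at most $j$ vanish on $E_\Lambda$. Elsewhere they are bounded by a constant times $\sum_{|\alpha|\leq j}|e_{\Lambda,\alpha}|$, where $e_{\Lambda,\alpha}:=\Lambda^{j-|\alpha|}\partial^\alpha e_\Lambda$. For fixed $x$, we have $e_{\Lambda,\alpha}(x)=\Xi(\varphi)$ for a function $\varphi$ that is bounded by $C\Lambda^{-\kappa}$ and supported in $\{|\ell_\theta(x)|\leq4/\Lambda\}$. Hence \eqref{EqUV} holds with
\[
v\lesssim h^{2\beta}K^{-2\kappa-1}S(x)\qquad\text{and}\qquad u\lesssim h^\beta K^{-\kappa}.
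\]
On $B\setminus E_\Lambda$, the definition of $E_\Lambda$ and \eqref{EqS} give
\[
S\leq S_{\max}:=4\cL^7\big(\min(K^d,\lambda)+K\big).
\]
Put $\nu:=(\frac12-\frac2p)_+$. For $p<\infty$, we have $S^{p/2}\leq S_{\max}^{p\nu}(S+S^2)$ on $B\setminus E_\Lambda$. Integrating \eqref{EqRos} with $m=p$ and using \eqref{EqS}, we obtain
\begin{equation}
\label{EqRem}
\E\|e_{\Lambda,\alpha}\|_{L^p(B\setminus E_\Lambda)}\lesssim\cL\,h^\beta M^{1/p}\big(K^{-\kappa-1/2}S_{\max}^\nu+K^{-\kappa-1/p}\big).
\end{equation}
For $p=\infty$, \eqref{EqRem} follows from \eqref{EqMax} on a net of $B\setminus E_\Lambda$ of polynomial size, since $e_{\Lambda,\alpha}$ is $CN$-Lipschitz.

If $K\leq1$, the bracket in \eqref{EqRem} is at most $\cL^C$. If $K\geq1$, then $K^{-\kappa-1/2+\nu}\leq1$ and
\[
K^{-\kappa-1/2}\min(K^d,\lambda)^\nu\leq\min(K^d,\lambda)^{\nu-\frac{2\kappa+1}{2d}}\leq\lambda^\delta,
\]
because $\delta=(\nu-\frac{2\kappa+1}{2d})_+$ for $p\geq2$. So the bracket is at most $\cL^C\lambda^\delta$ in both cases. Summing over the scales proves the bound on $R$.
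\end{proof}

\subsection{Proof of Theorem~\ref{ThmUpper}}

\begin{proof}
Since $\cE_n\leq1$, we may assume that $n$ is large. Let $I:=\lceil\beta\log_2n\rceil$ and $N:=\lfloor n/I\rfloor$, and keep the notation of the previous subsection.

\emph{Atoms.} First let $p\geq2$, and put
\[
\mathcal{D}_i:=\sup_{\|a\|_*\leq1}\E\big[\dist_{j,p}(Ta,\cV^k_{iN}+\cP_k)\big].
\]
By \eqref{N1}, $\mathcal{D}_0\lesssim M^{1/2}\lesssim M^{1/p}$. We apply Proposition~\ref{PropRound} with the first $N$ neurons and, conditionally on them, approximate $Ta'$ with the next $iN$ neurons. This gives
\[
\mathcal{D}_{i+1}\leq\tfrac12\mathcal{D}_i+C\cL^Ch^\beta\lambda^\delta M^{1/p}.
\]
Since $2^{-I}\leq h^\beta$, Lemma~\ref{LemStart} shows that every $(\lambda,M)$-atom $g$ satisfies
\begin{equation}
\label{EqAtom}
\E\big[\dist_{j,p}(g,\cV^k_n+\cP_k)\big]\lesssim\cL^Ch^\beta\lambda^{\beta+j+\delta}M^{1/p}.
\end{equation}
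For $p<2$, \eqref{EqAtom} follows from the case $p=2$, because $M\geq\lambda^{-d}$ implies $M^{1/2}\leq\lambda^{d(1/p-1/2)}M^{1/p}$.

\emph{General targets.} Let $\|f\|_{W^{r,p}}\leq1$. We extend $f$ to $W^{r,p}(\R^d)$ with comparable norm and take a Littlewood--Paley decomposition $f=\sum_\lambda f_\lambda$ over dyadic $\lambda$. For every $\alpha$ it satisfies $\|\partial^\alpha f_\lambda\|_{L^p(\R^d)}\leq C_\alpha\lambda^{|\alpha|-r}$. Put $\lambda_*:=h^{-\beta/(\beta+\delta)}\leq1/h$. The terms with $\lambda>\lambda_*$ have total $W^{j,p}$-norm at most $C\lambda_*^{j-r}$.

Let $\lambda\leq\lambda_*$. Take a smooth partition of unity subordinate to the doubles $2Q$ of a grid of cubes $Q$ of side $1/(4\sqrt d\,\lambda)$. We keep only the cubes for which $2Q$ meets $B$, and put
\[
c_Q:=\max_{|\alpha|\leq J}\lambda^{r-|\alpha|}\|\partial^\alpha f_\lambda\|_{L^\infty(2Q)}.
\]
The Sobolev embedding on each $2Q$ gives $\lambda^{-d/p}\|(c_Q)_Q\|_{\ell^p}\lesssim1$, so in particular $c_Q\lesssim\lambda^d$. We divide the cubes into the $\mathcal{O}(\cL)$ groups $\{c_Q\leq1\}$, for $i=0$, and $\{2^{i-1}<c_Q\leq2^i\}$, for $i\geq1$. Suppose that group $i$ has $n_i\geq1$ cubes, and let $M_i:=\min(4^d,n_i\lambda^{-d})$. The corresponding part of $f_\lambda$ is $C2^i\lambda^{-r}$ times a $(\lambda,M_i)$-atom, and $2^iM_i^{1/p}\lesssim1$. Therefore, by \eqref{EqAtom},
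\[
\E\big[\dist_{j,p}(f,\cV^k_n+\cP_k)\big]\lesssim\lambda_*^{j-r}+\cL^C\sum_{\lambda\leq\lambda_*}h^\beta\lambda^{\beta+\delta+j-r}\lesssim\cL^C\big(h^\beta+\lambda_*^{j-r}\big)\lesssim(\ln n)^Cn^{-\gamma}.
\]

\emph{Polynomials.} A neuron with $b\in[-2,-1]$ equals $\ell_\theta^k$ on $B$. A nonzero linear functional on $\cP_k$ maps $\ell_\theta^k$ to a nonzero homogeneous polynomial in $\theta$, which vanishes only on a null subset of $\Theta$. Hence any $\dim\cP_k$ such neurons span $\cP_k$ almost surely. By Assumption~\ref{Ass}\,\ref{AssLow}, we thus have $\cP_k\subseteq\cV^k_n$ outside an event whose probability is exponentially small in $n$. On that event the error is at most $1$, and the theorem follows.
\end{proof}

\section{Proof of results in Section~\ref{SecLower}}
\label{SecProofLower}

In this section we fix a small $\epsilon>0$, put $\lambda_0:=n^\epsilon$, and let $n$ be large. Implicit constants may also depend on $\epsilon$ and on auxiliary exponents $m$ and $q$, but constants $C$ in exponents do not. ``With high probability'' means with probability tending to one. A random quantity is \emph{negligible} if, for every $q$, it is at most $n^{-q}$ with high probability. We allow complex targets and readouts, which changes $\cE_n$ by at most a factor of $2$.

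\subsection{Test functions that annihilate the neurons}

We write $x=(x',x_d)$ and describe the hyperplane $x_d=u\cdot x'+v$ by $z=(u,v)\in\R^{d-1}\times\R$. Almost surely, the hyperplane $\{\ell_{\theta_i}=0\}$ has the coordinates $z_i=(-w_i',b_i)/w_{i,d}$. The map $\theta\mapsto z$ is two-to-one, and $d\theta=(1+|u|^2)^{-(d+1)/2}dz$. Hence $z_i$ has a density bounded by some constant $C_0/2$. In this section,
\[
h:=(C_0n)^{-1/d}.
\]
Let $n'$ be an independent Poisson variable with mean $2n$. Then $\{z_1,\dots,z_{n'}\}$ is a Poisson process with intensity at most $h^{-d}$. By adding an independent Poisson process, we obtain a Poisson process $\Pi$ on $\R^d$ with constant intensity $h^{-d}$ that contains $z_1,\dots,z_n$ with high probability.

We use two identities for such processes (see \cite{lp17}). For integrable $\psi$, and for nonnegative or absolutely integrable $F$,
\begin{equation}
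\label{EqPoisson}
\E\prod_{y\in\Pi}(1+\psi(y))=\exp\Big(h^{-d}\int\psi\Big),\qquad\E\sum_{y\in\Pi}F(y,\Pi\setminus\{y\})=h^{-d}\int\E F(y,\Pi)\,dy .
\end{equation}
The second identity is the Mecke formula.

Let $\mathcal{S}_+$ be the space of Schwartz functions $U(u,v)$ with spectrum in $\{(\xi,\omega):\omega\geq1,\ |\xi|\leq\omega/4\}$. For $U\in\mathcal{S}_+$, we put $z_x(u):=(u,x_d-u\cdot x')$ and
\begin{equation}
\label{EqB}
\cB U(x):=\int_{\R^{d-1}}(\partial_v^{d+\kappa}U)(z_x(u))\,du=\frac1{2\pi}\int_1^\infty(\ii\omega)^{d+\kappa}\,\widehat U(\omega x',\omega)\,e^{\ii\omega x_d}\,d\omega .
\end{equation}
The equality follows from Fourier inversion in $v$. The second expression shows that $\cB U$ is a Schwartz function orthogonal to all polynomials. It also shows that
\begin{equation}
\label{EqSupp}
\cB U(x)\neq0\quad\Longrightarrow\quad x'=\xi/\omega\ \text{ for some }(\xi,\omega)\in\supp\widehat U .
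\end{equation}
In particular, $\cB U$ vanishes for $|x'|>\frac14$. Substituting $\xi=\omega x'$ in \eqref{EqB} gives
\[
\int_{\R^{d-1}}\cB U(x',u\cdot x'+v)\,dx'=(2\pi\ii)^{d-1}\,\partial_v^{\kappa+1}U(u,v).
\]
After $\kappa+1$ integrations by parts, we obtain
\begin{equation}
\label{EqPair}
\int_{\R^d}\cB U(x)\,\sigma_\kappa(x_d-u\cdot x'-v)\,dx=(-1)^{\kappa+1}\kappa!\,(2\pi\ii)^{d-1}\,U(u,v).
\end{equation}
Finally, if $|x'|\leq\frac14$, then $|z_x(u)|\gtrsim|u|+|x_d|$. For $|x_d|\geq\frac14$ and large $q$, it follows that
\begin{equation}
\label{EqTail}
\int_{\R^{d-1}}(1+\lambda_0|z_x(u)|)^{-q}du\lesssim\lambda_0^{-q}|x_d|^{d-1-q}.
\end{equation}
Let $B_0:=\{|x'|\leq\frac14,\ |x_d|\leq\frac14\}$, which is contained in $\frac12B$.

\begin{lemma}
\label{LemDual}
Let $f\in W^{r,p}$ satisfy $\|f\|_{W^{j,p}}\leq n^C$. Let $U\in\mathcal{S}_+$ be random and $g:=\cB U$. Suppose that
\begin{equation}
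\label{EqNegl}
\sup_{z\in\Pi}|U(z)|+\int_{\{|x_d|\geq1/4\}}(1+|x|)^\kappa|g(x)|\,dx
\end{equation}
is negligible. Then, with high probability,
\[
\dist_{j,p}(f,\cV^k_n)\,\|g\|_{L^{p'}(B_0)}\geq\Big|\int_{B_0}(\partial_d^jf)\,g\,dx\Big|-\frac1n .
\]
\end{lemma}

\begin{proof}
Let $G=\sum_ic_i\sigma_\kappa(\ell_{\theta_i})$ be a best approximation of $\partial_d^jf$ from $\cV_n^\kappa$ in $L^p(B)$. Then $\|G\|_{L^1(B)}\lesssim n^C$. Since $\partial_d^j$ maps $\cV_n^k$ into $\cV_n^\kappa$, we also have $\|\partial_d^jf-G\|_{L^p(B)}\leq\dist_{j,p}(f,\cV^k_n)$. By H\"older's inequality, it suffices to show that $|\int_{B_0}Gg|$ is negligible.

Since $\varpi$ is bounded, with probability $1-\mathcal{O}(1/n)$ we have $|\ell_{\theta_{i'}}(b_iw_i)|>n^{-3}$ for all $i\neq i'$. Assume this, and let $|b_i|\leq\frac12$. On the ball of radius $n^{-3}$ around $b_iw_i$, the function $G-c_i\sigma_\kappa(\ell_{\theta_i})$ belongs to $\cP_\kappa$. The function $\sigma_\kappa(x_1)$ has positive distance from $\cP_\kappa$ in $L^1(B)$. By rotation and scaling, it follows that $|c_i|\lesssim n^{3(d+\kappa)}\|G\|_{L^1(B)}$. The neurons with $|b_i|>\frac12$ are polynomials on $\frac12B$. Hence $G$ agrees on $\frac12B$ with
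\[
\widetilde G:=P+\sum_{i:\ |b_i|\leq1/2}c_i\,\sigma_\kappa(\ell_{\theta_i}),
\]
where $P\in\cP_\kappa$. The coefficients $c_i$ in this sum are at most $n^C$, and therefore so are those of $P$.

Modulo $\cP_\kappa$, the function $\sigma_\kappa(\ell_{\theta_i})$ equals $\pm|w_{i,d}|^\kappa\sigma_\kappa(x_d-u_i\cdot x'-v_i)$, where $z_i=(u_i,v_i)$. By \eqref{EqPair} and the first term of \eqref{EqNegl}, $|\int_{\R^d}\widetilde Gg|$ is negligible. By the second term, so is the integral over $\R^d\setminus B_0$.
\end{proof}

For the two constructions below, we fix a function $\Phi$ with $\Phi(0)=1$ whose Fourier transform is smooth and supported in $\{|\xi|\leq\frac1{100},\ 1\leq\omega\leq2\}$. We put $\varphi:=\cB\Phi$.

\subsection{Narrow bumps}

\begin{proposition}
\label{PropBump}
For every $p\in[1,\infty]$ and $n^{2\epsilon}\leq\lambda\leq n^{1/d-\epsilon}$,
\[
\cE_n\gtrsim n^{-C\epsilon}\,\lambda^{j-r}\min\big\{1,\ h^\beta\lambda^{\beta+d(1/p-1/2)}\big\}.
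\]
\end{proposition}

\begin{proof}
\emph{The test function.} Let $\Phi_1(u,v):=\Phi(u,v+u_1/5)$, and define
\[
U_0(u,v):=\Phi(\lambda_0u,\lambda v),\qquad Z(z):=\prod_{y\in\Pi}\Big(1-\Phi_1\Big(\frac{z-y}{h}\Big)\Big),\qquad U:=U_0Z .
\]
Then $U$ vanishes on $\Pi$.

For a large integer $q$, let $\psi(z):=(1+|z|)^{-q}$ and $[F]_z:=\sum_{|\alpha|\leq q}h^{|\alpha|}|\partial^\alpha F(z)|/\alpha!$. By Leibniz's rule, the seminorm $[\cdot]_z$ is submultiplicative. Hence $Z$ and all its subproducts have seminorm at most $\prod_{y\in\Pi}(1+C_q\psi((z-y)/h))$. By \eqref{EqPoisson}, each moment of this majorant is bounded uniformly in $z$ and $n$. Moreover,
\[
[U_0]_z\lesssim\psi_0(z):=\psi(\lambda_0u,\lambda v).
\]
Since $q$ is arbitrary, dominated convergence shows that, almost surely, $U$ is the limit in the Schwartz space of $U_0$ times finite subproducts.

The spectrum of $\Phi_1((\cdot-y)/h)$ lies in $\{\omega\geq1/h,\ |\xi/\omega-e_1/5|\leq\frac1{100}\}$, where $e_1$ is the first unit vector. This set is closed under addition. The spectrum of $U_0$ lies within distance $3\lambda=o(1/h)$ of the origin. Hence the spectrum of $U-U_0$ lies in $\{\omega\geq1,\ \xi_1\geq\omega/8,\ |\xi|\leq\omega/4\}$, and $U\in\mathcal{S}_+$. Put $g:=\cB U$ and $g_0:=\cB U_0$. By \eqref{EqSupp},
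\begin{equation}
\label{EqBumpSupp}
g=g_0\qquad\text{on }\{x_1<\tfrac18\}.
\end{equation}
We have $\E|g(x)|\lesssim h^{-d-\kappa}\int\psi_0(z_x(u))\,du$. By \eqref{EqTail} and Markov's inequality, \eqref{EqNegl} is therefore negligible.

\emph{Fluctuations.} Since $\int\Phi_1=0$, \eqref{EqPoisson} gives $\E Z=1$, and hence $\E g=g_0$. Partition $\R^d$ into cubes $Q$ of side $h$ with centres $z_Q$. Let $Z^Q$ be the product without the points in $Q$, and let $g^Q:=\cB(U_0Z^Q)$. If $Q$ contains $n_Q$ points of $\Pi$, then
\[
[Z-Z^Q]_z\leq[Z^Q]_z\Big(\big(1+C_q\,\psi((z-z_Q)/h)\big)^{n_Q}-1\Big).
\]
The two factors are independent, and $n_Q$ is Poisson with mean $1$. Write $\|\cdot\|_m$ for the norm of $L^m(\mathbb{P})$, $m\geq2$. Then $\|[Z-Z^Q]_z\|_m\lesssim\psi((z-z_Q)/h)$, and so
\[
\|g(x)-g^Q(x)\|_m\lesssim h^{-d-\kappa}\int\psi_0(z_x(u))\,\psi\Big(\frac{z_x(u)-z_Q}{h}\Big)\,du .
\]
We reveal $\Pi$ one cube at a time. Since $g^Q$ does not depend on $\Pi\cap Q$, the martingale difference $d_Q$ of $g(x)$ satisfies $\|d_Q\|_m\leq2\|g(x)-g^Q(x)\|_m$. The inequalities of Burkholder \cite{burkholder73} and Minkowski give $\|\sum_Qd_Q\|_m^2\lesssim\sum_Q\|d_Q\|_m^2$. We now use the Cauchy--Schwarz inequality, together with $\int\psi((z_x(u)-z_Q)/h)\,du\lesssim h^{d-1}$ and $\sum_Q\psi((z-z_Q)/h)\lesssim1$. This yields
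\[
\|g(x)-g_0(x)\|_m^2\lesssim h^{-2\beta}\int\psi_0(z_x(u))^2\,du .
\]
For $x_1\geq\frac18$, integrating first in $u_1$ bounds the last integral by a constant times $1/\lambda$. In view of \eqref{EqBumpSupp}, $\|g(x)-g_0(x)\|_m\lesssim h^{-\beta}\lambda^{-1/2}$ for all $x\in B_0$. Differentiating \eqref{EqB} also gives the crude bound $\|\nabla(g-g_0)(x)\|_m\lesssim h^{-d-\kappa-1}$. We apply the Gagliardo--Nirenberg inequality $\|F\|_{L^\infty}\lesssim\|F\|_{L^m}^{1-d/m}\|F\|_{W^{1,m}}^{d/m}$ on $B_0$, with $m$ large in terms of $\epsilon$. By Markov's inequality, with high probability,
\begin{equation}
\label{EqBumpNoise}
\|g-g_0\|_{L^\infty(B_0)}\leq n^\epsilon h^{-\beta}\lambda^{-1/2}.
\end{equation}

\emph{The target.} By scaling, $g_0(x)=\lambda^{d+\kappa}\lambda_0^{1-d}\varphi(\lambda x'/\lambda_0,\lambda x_d)$, so that $\|g_0\|_{L^{p'}}\lesssim\lambda^{\kappa+d/p}$. Choose $F\in C_c^\infty(\R^d)$ with $\int(\partial_d^jF)\varphi=1$, and put $f(x):=F(\lambda x'/\lambda_0,\lambda x_d)$. For large $n$, $f$ is supported in $B_0\cap\{x_1<\frac18\}$. Hence
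\[
\int_{B_0}(\partial_d^jf)\,g\,dx=\lambda^{\kappa+j}\qquad\text{and}\qquad\|f\|_{W^{r,p}}\lesssim\lambda_0^d\,\lambda^{r-d/p}.
\]
Lemma~\ref{LemDual} and \eqref{EqBumpNoise} now show that, with high probability,
\[
\frac{\dist_{j,p}(f,\cV^k_n)}{\|f\|_{W^{r,p}}}\gtrsim n^{-C\epsilon}\,\lambda^{j-r}\,\frac{\lambda^{\kappa+d/p}}{\lambda^{\kappa+d/p}+h^{-\beta}\lambda^{-1/2}} .
\]
Since $f$ is deterministic and $\kappa+\frac dp+\frac12=\beta+d(\frac1p-\frac12)$, the proposition follows.
\end{proof}

\subsection{Fans of hyperplanes}

\begin{proposition}
\label{PropFan}
Let $d>2\kappa+1$, $p>p^*$, and $\lambda:=h^{-\beta/(\beta+\delta)}$. Then $\cE_n\gtrsim n^{-C\epsilon}\lambda^{j-r}$.
\end{proposition}

\begin{proof}
Here $\delta=1-\frac\beta d-\frac2p$ and $p'<2$. We take $\epsilon$ so small that $\lambda\geq n^{2\epsilon}$, and we write $x'=(x_1,x'')$ and $u=(u_1,u'')$.

\emph{The target.} Define
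\[
U_0(u,v):=e^{\ii\lambda u_1/8}\,\Phi(\lambda_0u_1,\lambda u'',\lambda v),\qquad g_0:=\cB U_0,\qquad f:=\lambda^{-\kappa-1-j}\,\overline{\partial_d^jg_0}.
\]
We have
\[
\widehat{U_0}(\xi,\omega)=\lambda_0^{-1}\lambda^{1-d}\,\widehat\Phi\Big(\frac{\xi_1-\lambda/8}{\lambda_0},\frac{\xi''}{\lambda},\frac\omega\lambda\Big).
\]
Thus $U_0\in\mathcal{S}_+$, and by \eqref{EqSupp} the functions $g_0$ and $f$ are supported in $\{x_1\geq\frac1{20}\}$. For such $x$, the last integral in \eqref{EqB} runs over an interval of length $\mathcal{O}(\lambda_0)$ inside $[\lambda,2\lambda]$. (This interval lies near $\lambda/(8x_1)$, so $g_0$ oscillates like $e^{\ii\lambda x_d/(8x_1)}$. Its phase is constant on a fan of hyperplanes with axis $\{x_1=x_d=0\}$.) Each derivative in $x$ costs a factor $\mathcal{O}(\lambda)$. Hence
\[
\|\partial^\alpha g_0\|_\infty\leq C_\alpha\lambda^{\kappa+1+|\alpha|}\qquad\text{and}\qquad\|\partial^\alpha f\|_\infty\leq C_\alpha\lambda^{|\alpha|}.
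\]
Plancherel's theorem in $x_d$ and the substitution $\xi=\omega x'$ give
\[
\|\partial_d^jg_0\|_{L^2(\R^d)}^2\asymp\int\omega^{2\beta+2j}\,|\widehat{U_0}|^2\,d\xi\,d\omega\asymp\lambda^{2\kappa+2+2j}/\lambda_0 .
\]
By \eqref{EqTail}, $g_0$ contributes negligibly to the integral in \eqref{EqNegl}. Integrating by parts on $\R^d$, we conclude that
\begin{equation}
\label{EqFanPair}
\Big|\int_{B_0}(\partial_d^jf)\,g_0\,dx\Big|\gtrsim\lambda^{\kappa+1+j}/\lambda_0 .
\end{equation}

\emph{A correction near the axis.} Let $Dz:=(u_1,\lambda u'',\lambda v)$. Then $\Pi':=D\Pi$ is a Poisson process with intensity $K^d:=h^{-d}\lambda^{1-d}$. By the choice of $\lambda$,
\begin{equation}
\label{EqK}
K^\beta=\lambda^{\delta+\beta/d}=\lambda^{1-2/p}.
\end{equation}
Choose $\zeta\in C_c^\infty(2B)$ with $\zeta=1$ on $B$, and put $c(y):=\zeta(y/\lambda_0)\,U_0(D^{-1}y)$. Then $c-U_0\circ D^{-1}$ is uniformly negligible. The function $c$ and each of its derivatives in the last variable are bounded uniformly in $n$. With high probability, $c(y)\neq0$ for at most $n^C$ points $y\in\Pi'$. For $y\in\Pi'$, define
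\[
\rho_y:=\min\big\{1/K,\ \dist(y,\Pi'\setminus\{y\})\big\},\qquad\Lambda_y:=\lambda_0/\rho_y,
\]
and let
\[
U(z):=U_0(z)-\sum_{y\in\Pi'}c(y)\,\Phi\big(\Lambda_y(Dz-y)\big).
\]
The sum is finite, and $U\in\mathcal{S}_+$. For distinct $y,y'\in\Pi'$, we have $\Lambda_y|y'-y|\geq\lambda_0$. Since $\Phi(0)=1$ and $\Phi$ decays rapidly, $\sup_{z\in\Pi}|U(z)|$ is negligible.

Write $y=(u_y,v_y)$. Changing variables in the first integral of \eqref{EqB}, we obtain
\begin{equation}
\label{EqFanG}
g(x):=\cB U(x)=g_0(x)-\lambda^{\kappa+2}X(\lambda x_1,x'',\lambda x_d),
\end{equation}
where $X:=\sum_{y\in\Pi'}X_y$ and
\[
X_y(x):=c(y)\,\Lambda_y^{\kappa+1}\,\varphi\big(x',\Lambda_y(x_d-u_y\cdot x'-v_y)\big).
\]
The function $X$ is supported in $\{|x'|\leq\frac1{100}\}$. Hence $g=g_0$ on $\supp f$, and \eqref{EqFanPair} holds with $g$ in place of $g_0$. If $|x_d|\geq6\lambda_0$ and $X_y(x)\neq0$, then $|x_d-u_y\cdot x'-v_y|\geq|x_d|/2$, so that $|X_y(x)|\lesssim|x_d|^{-q}$ for every large $q$. Therefore \eqref{EqNegl} is negligible, and so is the $L^{p'}$-norm of $X$ on $\{|x_d|\geq6\lambda_0\}$.

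\emph{The size of the correction.} We claim that, uniformly in $x$,
\begin{equation}
\label{EqFanVar}
\E|X(x)|^2\lesssim(\lambda_0K)^{2\beta}.
\end{equation}
Let $\rho:=\min\{1/K,\dist(0,\Pi')\}$ and $\Lambda:=\lambda_0/\rho\geq\lambda_0K$. Let $n_0$ be one plus the number of points of $\Pi'$ within distance $\sqrt d/K$ of the origin. Each moment of $n_0$ is bounded, and $\mathbb{P}[K\rho\leq t]\lesssim t^d$ for $t>0$. Since $2\kappa+1<d$, H\"older's inequality gives
\begin{equation}
\label{EqFanMom}
\E\big[n_0\Lambda^{2\kappa+1}\big]\lesssim(\lambda_0K)^{2\kappa+1}.
\end{equation}
By the Mecke formula and stationarity,
\[
\E X(x)=K^d\,\E\int c(u,v)\,\Lambda^{\kappa+1}\varphi\big(x',\Lambda(x_d-u\cdot x'-v)\big)\,du\,dv ,
\]
and the integral converges absolutely by \eqref{EqFanMom}. The function $\varphi$ has Schwartz antiderivatives of all orders in its last variable, because its frequencies in that variable lie in $[1,2]$. Integrating by parts $\kappa+d$ times in $v$ gives $|\E X(x)|\lesssim K^d\lambda_0^{d-1}\,\E\Lambda^{-d}\leq1$.

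For the variance, partition $\R^d$ into cubes $Q$ of side $1/K$. The sum $X_Q:=\sum_{y\in\Pi'\cap Q}X_y(x)$ depends only on the points within distance $1/K$ of $Q$. It is therefore independent of $X_{Q'}$ for all but a bounded number of cubes $Q'$. We apply the Cauchy--Schwarz inequality within each cube, then the Mecke formula, and then \eqref{EqFanMom}:
\begin{align*}
\E|X(x)-\E X(x)|^2&\lesssim\sum_Q\E|X_Q|^2\\
&\leq K^d\,\E\Big[n_0\int|c(u,v)|^2\Lambda^{2\kappa+2}\big|\varphi\big(x',\Lambda(x_d-u\cdot x'-v)\big)\big|^2du\,dv\Big]\\
&\lesssim K^d\lambda_0^{d-1}\,\E\big[n_0\Lambda^{2\kappa+1}\big]\lesssim(\lambda_0K)^{2\beta}.
\end{align*}
This proves \eqref{EqFanVar}.

Since $p'<2$, \eqref{EqFanVar} and Markov's inequality give $\|X\|_{L^{p'}(\R^d)}\leq n^{C\epsilon}K^\beta$ with high probability. By \eqref{EqFanG} and \eqref{EqK},
\[
\|g\|_{L^{p'}(B_0)}\lesssim\lambda^{\kappa+1}+n^{C\epsilon}\lambda^{\kappa+2-2/p'}K^\beta\lesssim n^{C\epsilon}\lambda^{\kappa+1}.
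\]
Lemma~\ref{LemDual} and \eqref{EqFanPair} now give $\dist_{j,p}(f,\cV^k_n)\gtrsim n^{-C\epsilon}\lambda^j$ with high probability. As $f$ is deterministic and $\|f\|_{W^{r,p}}\lesssim\lambda^r$, the proposition follows.
\end{proof}

\subsection{Proof of Theorem~\ref{ThmLower} and Corollaries~\ref{CorSharp} and~\ref{CorLip}}

\begin{proof}[Proof of Theorem~\ref{ThmLower}]
Proposition~\ref{PropBump} with $\lambda=n^{2\epsilon}$ gives $\cE_n\gtrsim n^{-\beta/d-C\epsilon}$ for every $p$. Since $\epsilon$ is arbitrarily small, it remains to prove
\begin{equation}
\label{EqGoal}
\cE_n\gtrsim n^{-C\epsilon}\lambda^{j-r}\qquad\text{for }\lambda:=h^{-\beta/(\beta+\delta)}.
\end{equation}
If $p<2$, then $\delta=d(\frac1p-\frac12)>0$. For small $\epsilon$, this $\lambda$ is admissible in Proposition~\ref{PropBump}, which gives \eqref{EqGoal}. If $p>p^*$, then \eqref{EqGoal} is Proposition~\ref{PropFan}.

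If $2\leq p\leq p^*$, then $\delta=0$ and $\lambda\asymp n^{1/d}$, and we use the usual dimension count. Fix a nonzero $F\in C_c^\infty(\R^d)$ with sufficiently small support. Choose $2n$ functions $f_i:=\lambda^{-r}F(\lambda(\cdot-x^{(i)}))$ with disjoint supports in $B$. Let $f:=\sum_i\pm f_i$ with independent uniform signs, so that $\|f\|_{W^{r,p}}\lesssim1$. The functions $\partial_d^jf_i$ are orthogonal in $L^2(B)$ and have equal norms. Thus $t:=\|\partial_d^jf\|_{L^2}\asymp\lambda^{j-r}$ does not depend on the signs. For any space of dimension at most $n$, the squared $L^2$-distance from $\partial_d^jf$ to that space is at least $t^2/2$ on average over the signs. The distance is at most $t$, so its average is at least $t/2$. We apply this to $\partial_d^j\cV^k_n$. By Fubini's theorem and $p\geq2$, some fixed choice of signs satisfies $\E[\dist_{j,p}(f,\cV^k_n)]\gtrsim\lambda^{j-r}$, which proves \eqref{EqGoal}.
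\end{proof}

\begin{proof}[Proof of Corollaries~\ref{CorSharp} and~\ref{CorLip}]
Theorems~\ref{ThmUpper} and~\ref{ThmLower} give $\cE_n=n^{-\gamma+o(1)}$. By \eqref{EqExp2}, $\gamma\leq(r-j)/d$, with equality if and only if $\delta=0$ and $r-j\leq\beta$. By \eqref{EqExp1}, $\delta=0$ if and only if $2\leq p\leq p^*$. This proves Corollary~\ref{CorSharp}.

In Corollary~\ref{CorLip}, we have $\beta=\frac{d+3}{2}$ and $\delta=\frac{(d-3)_+}{2d}$. Hence
\[
\frac1\gamma=d+\frac{d\delta}{\beta}=d+\frac{(d-3)_+}{d+3},
\]
and $n(\varepsilon)=\varepsilon^{-1/\gamma+o(1)}$.
\end{proof}

\end{document}
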